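# An exact threshold on the weights of the generalized secant method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized secant method of Bierlaire, Crittin and Thémans fits a linear model to $p$ previous iterates by weighted least squares. Its authors proved local linear convergence for bounded weights, used inverse-square weights in their experiments, and conjectured superlinear convergence. We study the undamped method with $p\ge2$ in dimension $n\ge2$, near a regular root at which the Jacobian is Lipschitz. Small eigenvalues of the normal matrix are raised to a fixed absolute tolerance.

If an iterate at distance $t$ has weight $t^{-\alpha}$, $\alpha\ge0$, we prove that the method is locally q-superlinearly convergent exactly when $1\le\alpha<2$. The conjecture thus fails for bounded weights and for inverse-square weights. With the latter, even local convergence fails. We also resolve the upper endpoint. For weights $h(t)/t^2$, with $h$ nondecreasing and $h(t)\ge t^{1/10}$ near $0$, local q-superlinear convergence holds if and only if $\int_0 h(t)^2/(t\log(1/t))\,dt<\infty$.

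## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be differentiable, and suppose that the system

$$F(x)=0 \tag{1}$$

must be solved from values of $F$ alone. When these values are expensive, it is natural to reuse several of them in each linear model. Exact interpolation is then unstable, because the iterates may be almost collinear. Bierlaire, Crittin and Thémans (2005), cited below as BCT, use a weighted least squares fit instead. They perturb its normal matrix so that the smallest eigenvalue is at least a tolerance $\tau$, and call the result the generalized secant method (GSM).

BCT prove local q-linear convergence for bounded weights and conjecture that the rate is superlinear. Their experiments give an iterate at distance $t$ the weight $t^{-2}$. This matches the size of the Taylor remainder, but is not covered by their theorem.

We determine how far the hypothesis and the conclusion of that theorem can be improved. Take $n\ge2$, keep a fixed number $p\ge2$ of previous iterates, and raise all eigenvalues below $\tau$ to $\tau$. For the weights $t^{-\alpha}$ there are three regimes.

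| Exponent | Behavior |
|---|---|
| $0\le\alpha<1$ | only linear, on every problem, for almost every $B_0$ near the Jacobian at the root (Theorem 5) |
| $1\le\alpha<2$ | locally q-superlinear (Theorem 4) |
| $\alpha\ge2$ | not locally convergent, on every $C^2$ problem with enough curvature (Theorem 8) |

Our main result locates the upper threshold exactly. Write the weight as $h(t)/t^2$, with $h$ nondecreasing and $h(t)\ge t^{1/10}$ near $0$. Then GSM is locally q-superlinearly convergent if and only if

$$\mathcal I(a)=\int_0^a\frac{h(t)^2}{t\log(1/t)}\,dt<\infty\qquad\text{for small }a>0 \tag{2}$$

(Theorems 4 and 7). For instance, the weights $t^{-2}(\log\log(1/t))^{-\beta}$ work precisely when $\beta>1/2$.

The reason is geometric. Data on a parabola cannot distinguish a second derivative along the curve from a first derivative across it. An iterate at distance $t$ can therefore add an error of order $h(t)^2$ to the Jacobian approximation. The number of correct digits grows geometrically, so these errors accumulate like $\sum_j h(e^{-2^j})^2$. This series converges exactly when (2) holds.

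Two restrictions should be kept in mind. The convergence theorem requires a perturbation that commutes with the normal matrix. The negative results do not require this, but they concern an absolute tolerance, as in the analysis of BCT. A relative tolerance is discussed at the end of Section 3.

## 2 Quasi-Newton methods

All methods considered here generate

$$x_{k+1}=x_k+\sigma_k,\qquad B_k\sigma_k=-F(x_k), \tag{3}$$

and stop if they reach a root. We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_2$ for the spectral norm.

### 2.1 Secant methods

The rank-one secant updates of Broyden (1965) have the form

$$B_{k+1}=B_k+F(x_{k+1})c_k^T,\qquad c_k^T\sigma_k=1. \tag{4}$$

For $c_k$ parallel to $\sigma_k$, Broyden, Dennis and Moré (1973) proved local superlinear convergence by following the Frobenius norm of the matrix error. We use the same device.

Interpolation at $n+1$ iterates goes back to Wolfe (1959), and its instability is discussed by Ortega and Rheinboldt (1970). Gay and Schnabel (1978) and Burdakov and Kamandi (2017) obtain superlinear convergence by discarding data that are close to linear dependence.

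Penalized fits keep such data. They appear in Vanderbilt and Louie (1984), Johnson (1988) and Eyert (1996), and for symmetric matrices in Gratton, Malmedy and Toint (2015). Lee and Sun (2025) prove superlinear convergence of a multisecant BFGS method with a vanishing diagonal perturbation. For GSM, we know of no convergence result beyond the linear rate of BCT. Nor do we know of a necessary and sufficient condition on the weights of any of these penalized methods.

### 2.2 Population-based approach

Update $k$ uses the indices $I_k=\{i:\max(0,k+1-p)\le i\le k\}$, weights $\omega_i\ge0$, and

$$s_i=x_{k+1}-x_i,\qquad y_i=F(x_{k+1})-F(x_i),\qquad A=\sum_{i\in I_k}\omega_i^2s_is_i^T.$$

The dependence on $k$ is suppressed. Note that $s_k=\sigma_k$. Given a symmetric matrix $E=E(A)\succeq0$, written $\Gamma\Gamma^T$ in BCT, the new matrix minimizes

$$\sum_{i\in I_k}\omega_i^2\|y_i-Bs_i\|^2+\|(B-B_k)E^{1/2}\|^2 \tag{5}$$

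over $B$. Thus

$$B_{k+1}=B_k+\sum_{i\in I_k}\omega_i^2(y_i-B_ks_i)s_i^TM,\qquad M=(A+E)^{-1}. \tag{6}$$

We call the rule $A\mapsto E$ a *stabilizer* if, for fixed $0<\tau\le\bar\tau$,

$$A+E\succeq\tau I,\qquad 0\preceq E\preceq\bar\tau I. \tag{7}$$

BCT compute $E$ by a modified Cholesky factorization (Schnabel and Eskow, 1990), and their analysis uses it only through the first inequality. The second says that the perturbation is of the order of the tolerance. We work with (7), and make no claim about a particular factorization code. No continuity of the rule is assumed.

A stabilizer is *spectral* if $AE=EA$. It is *minimal* if $\operatorname{rank}E=n-\operatorname{rank}A$ whenever all nonzero eigenvalues of $A$ are at least $\bar\tau$. For nonsingular $A$, this is the requirement of BCT that a safely positive definite matrix be left unchanged.

The *eigenvalue floor* $E=(\tau I-A)_+$ is spectral and minimal, with $\bar\tau=\tau$. The Tikhonov choice $E=\tau I$ is spectral.

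## 3 Local convergence analysis

The following assumptions are in force throughout.

**Assumptions on the problem** (those of BCT):

- (P1) $F$ is continuously differentiable on an open convex set containing a root $x^*$.
- (P2) The Jacobian satisfies $\|J(x)-J(x^*)\|\le K\|x-x^*\|$ on that set.
- (P3) $J(x^*)$ is nonsingular.

**Assumptions on the algorithm:**

- (A1) The iteration is given by (3) and (6), with a fixed finite $p$.
- (A2) The matrix $E$ is given by a stabilizer.

Put $d_k=\|x_k-x^*\|$ and $D_k=B_k-J(x^*)$. The method is *locally q-superlinearly convergent* if, on every such problem, all runs with $d_0$ and $\|D_0\|$ small enough are well defined and either reach $x^*$ or satisfy $d_{k+1}/d_k\to0$.

The method commutes with translations. Its iterates do not change when $F$ and $B_0$ are multiplied on the left by an invertible matrix. In proofs we therefore take $x^*=0$ and $J(x^*)=I$, so that

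$$\|F(x)-F(x')-(x-x')\|\le K\max(\|x\|,\|x'\|)\,\|x-x'\|. \tag{8}$$

The measure $dt/(t\log(1/t))$ gives mass $\log\theta$ to $[a^\theta,a]$. Hence, for $\theta>1$ and positive nondecreasing $h$,

$$\sum_{j\ge1}h(a^{\theta^j})^2\le\frac{\mathcal I(a)}{\log\theta}\le\sum_{j\ge0}h(a^{\theta^j})^2. \tag{9}$$

We need three lemmas. The first is classical, and the other two are proved in the appendix.

**Lemma 1** (Gay, 1979). *Let $F$ be affine with nonsingular Jacobian. Any iteration (3)–(4) whose matrices are nonsingular reaches the root in at most $2n$ steps.*

**Lemma 2.** *Let $X$ be any $n\times n$ matrix, and let $W$ have columns $\omega_i(y_i-Xs_i)$, $i\in I_k$. Then*

$$B_{k+1}-X=\Big[(B_k-X)E+\sum_{i\in I_k}\omega_i^2(y_i-Xs_i)s_i^T\Big]M, \tag{10}$$

$$\omega_i\|(B_{k+1}-X)s_i\|\le\bar\tau\tau^{-1/2}\|B_k-X\|+\|W\|\qquad(i\in I_k). \tag{11}$$

*If the stabilizer is spectral and $g_k=\omega_k\|\sigma_k\|$, then also*

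$$\|B_{k+1}-X\|^2+\frac{g_k^2}{g_k^2+\bar\tau}\,\frac{\|(B_k-X)\sigma_k\|^2}{\|\sigma_k\|^2}\le\|B_k-X\|^2+\frac{\|W\|^2}{\tau}. \tag{12}$$

**Lemma 3.** *Normalize the problem as above, and let the stabilizer be spectral. Suppose that $\|s_i\|^{-1-\nu}\le\omega_i\le C\|s_i\|^{-2}$ for small $\|s_i\|$, where $0<\nu<1$. Put $\ell=p+2n$. There are $\theta>1$ and $\varepsilon_0>0$ with the following property. If $d_0\le\varepsilon_0$, and if $\|D_j\|\le1/4$ and $d_{j+1}\le d_j/2$ for all $j\le m+\ell$, then $d_{m+\ell}\le d_m^\theta$.*

**Theorem 4.** *Let the stabilizer be spectral. Suppose that $\omega_i\le h(\|s_i\|)/\|s_i\|^2$ for small $\|s_i\|$, with $h$ positive and nondecreasing. Assume one of the following:*

*(a) $\int_0h(t)^2\,dt/t<\infty$;*

*(b) condition (2) holds, and $\omega_i\ge\|s_i\|^{-1-\nu}$ for some $\nu\in(0,1)$ and all small $\|s_i\|$.*

*Then for each $r\in(0,1)$ there are $\varepsilon,\delta>0$ such that every run with $d_0\le\varepsilon$ and $\|D_0\|\le\delta$ is well defined, satisfies $d_{k+1}\le rd_k$, and has bounded $B_k$ and $B_k^{-1}$. If $\inf_kg_k>0$, which is automatic in case (b), the convergence is q-superlinear. In case (b) the R-order exceeds one.*

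*Proof.* We may assume $r\le1/2$. Choose $\delta\le1/8$ and $\varepsilon\le1/4$ with $(2\delta+K\varepsilon)/(1-2\delta)\le r$. Suppose that $\|D_j\|\le2\delta$ for $j\le k$. Since

$$x_{j+1}=B_j^{-1}\big(D_jx_j+x_j-F(x_j)\big),$$

we have $d_{j+1}\le rd_j$ for $j\le k$.

In each of these updates $d_i/2\le\|s_i\|\le2d_i$, so (8) gives $\omega_i\|y_i-s_i\|\le2Kh(2d_i)$. Each iterate belongs to at most $p$ populations. Summing (12) with $X=I$ yields

$$\|D_{k+1}\|^2+\sum_{j\le k}\frac{g_j^2}{g_j^2+\bar\tau}\frac{\|D_j\sigma_j\|^2}{\|\sigma_j\|^2}\le\delta^2+\frac{4pK^2}{\tau}\sum_{i\le k}h(2d_i)^2. \tag{13}$$

In case (a), we use $d_i\le2^{-i}\varepsilon$ to bound the last sum by $(\log2)^{-1}\int_0^{4\varepsilon}h(t)^2\,dt/t$.

In case (b), Lemma 3 gives $d_i\le\varepsilon^{\theta^{\lfloor i/\ell\rfloor}}$ for $i\le k$, provided $\varepsilon\le\varepsilon_0$. As $2d_i\le\sqrt{d_i}$, inequality (9) bounds the sum by $\ell\,\mathcal I(\varepsilon^{1/(2\theta)})/\log\theta$.

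Both bounds are independent of $k$ and tend to zero with $\varepsilon$. For small $\varepsilon$ we obtain $\|D_{k+1}\|\le2\delta$, which closes the induction. In case (b) the R-order is at least $\theta^{1/\ell}$.

If $\inf_k g_k>0$, then (13) gives $\|D_k\sigma_k\|/\|\sigma_k\|\to0$. Since $x_{k+1}=-D_k\sigma_k+O(d_k^2)$, it follows that $d_{k+1}/d_k\to0$. □

The theorem also covers an eigenvalue floor at the *relative* level $\tau\|A\|_2$. This is the absolute floor applied to the weights $\omega_i/\|A\|_2^{1/2}$, which satisfy (a) with $h(t)=t$. For $r\le1/3$ the newest difference $s_k$ is the shortest. Power weights with any $\alpha\ge1$ then give $g_k^2\ge1/p$ after rescaling, and hence superlinear convergence.

## 4 Lower bounds and counterexamples

### 4.1 Bounded and mildly singular weights

The case $\alpha=0$ of the next theorem is the setting of the convergence theorem of BCT.

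**Theorem 5.** *Suppose that $\omega_i\le M_\omega\|s_i\|^{-\alpha}$ with $0\le\alpha<1$. Let $B_0$ be invertible, and let the singular values of $I-B_0^{-1}J(x^*)$ lie in $(r_1,r_2)$, where $0<r_1<r_2<1$. Then, for every $x_0\ne x^*$ close enough to $x^*$,*

$$r_1d_k\le d_{k+1}\le r_2d_k\qquad\text{for all }k.$$

*Proof.* Choose $\rho>0$ such that $\|B-B_0\|\le\rho$ and $\|x\|\le\rho$ imply that $B$ is invertible and

$$r_1\|x\|\le\|x-B^{-1}F(x)\|\le r_2\|x\|.$$

By (6),

$$\|B_{j+1}-B_j\|\le\tau^{-1}\sum_{i\in I_j}\omega_i^2\|y_i-B_js_i\|\,\|s_i\|. \tag{14}$$

Suppose that $d_0\le\rho$ and that $B_0,\dots,B_k$ lie within $\rho$ of $B_0$. For $j\le k$, the right side of (14) is at most $C\sum_{i\in I_j}d_i^{2-2\alpha}$, with $C$ independent of $j$ and $x_0$. Hence

$$\|B_{k+1}-B_0\|\le\frac{Cp\,d_0^{2-2\alpha}}{1-r_2^{2-2\alpha}}\le\rho$$

when $d_0$ is small. The result follows by induction. □

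Suitable $r_1,r_2$ exist for every $B_0$ near $J(x^*)$ such that $B_0-J(x^*)$ is invertible. These runs are not even R-superlinear. The proof uses only the first inequality in (7), so it disproves the conjecture under the hypotheses of BCT themselves.

### 4.2 Weights near the inverse square

In this subsection $p\ge2$, the stabilizer is arbitrary, and we assume:

- (W) $\omega_i=h(\|s_i\|)/\|s_i\|^2$, where $h$ is nondecreasing, $h(t)\ge t^{1/10}$ near $0$, and the integral in (2) diverges.

This includes the weights $t^{-2}$. We first construct the iterates and the function values, and then interpolate, as in the counterexamples of Powell (1984) and Dai (2002).

A *history* is a finite run in the plane in which values $F_i$ have been assigned to all points except the last one, $z$. By (6), assigning a value $f$ to $z$ produces a matrix $B+fc^T$, where $B$ and $c$ depend only on the history. For a one-point history, $B=B_0$ and $c=0$. If $B$ is invertible, any sufficiently short next step $\sigma$ is obtained by choosing

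$$f=-B\sigma/(1+c^T\sigma). \tag{15}$$

Fix a constant $C_0$. An affine map $L(x)=J(x-z)$, with $J$ invertible, *fits* the history if

$$\|J^{-1}F_i-(x_i-z)\|<C_0\|x_i-z\|^2\qquad\text{for all assigned values.} \tag{16}$$

A history with a fitting map is *ready* if $\|J^{-1}B-I\|\le1/4$ and there is a unit vector $v$ such that:

- $Bv=Jv$;
- the $p-1$ points preceding $z$, as far as they exist, lie on $z+\mathbb Rv$.

The one-point history with $B=J=I$ is ready. The following lemma is proved in the appendix.

**Lemma 6.** *There are $C_0,c_0>0$ such that, for every sufficiently small $\kappa>0$, every ready history extends to a ready history, with fitting map $J'(x-z')$, having the following properties.*

*(i) The new points are as close to $z$, and $J'$ is as close to $J$, as desired. For the one-point history with $B=J=I$, we also have $\|J'-I\|\le C_0\|z-z'\|$.*

*(ii) The distances to $z'$ of the points that receive values during the extension differ pairwise by factors greater than $10$.*

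*(iii) Two of these points, $x_N$ and $x_{N+1}$, satisfy $\|x_{N+1}-z'\|\ge(c_0/\kappa)\|x_N-z'\|$, and $\|J^{-1}B_N\|\ge c_0/\kappa$.*

**Theorem 7.** *Let $n,p\ge2$, assume (W), and fix any stabilizer. There is a map $F:\mathbb R^n\to\mathbb R^n$ with globally Lipschitz Jacobian, $F(0)=0$ and $J(0)=I$, with the following property. For some points $x_0$ arbitrarily close to $0$, the run started with $B_0=J(x_0)$ is well defined and tends to $0$, but*

$$\limsup_{k\to\infty}\frac{d_{k+1}}{d_k}=\limsup_{k\to\infty}\|B_k\|=\infty.$$

*Proof.* First let $n=2$. Start with countably many one-point histories. Extend them by Lemma 6 in an order that returns to each infinitely often, with $\kappa\to0$. By (i), we can make each extension so small that:

- in each run, $(J,z)$ converges to a limit $(J_\infty,z_\infty)$ with $\|J_\infty-I\|\le2C_0\|x_0-z_\infty\|\le1/2$;
- after a point has received its value and its extension is complete, its distance to the current root changes by less than one percent in total;
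- the points receiving values are a hundred times closer to their root than any previously treated point, in any run, is to its own.

Translate each run by $-z_\infty$, and multiply its values and matrices by $J_\infty^{-1}$. The norms of all points of all runs now differ pairwise by factors greater than $4$, and accumulate only at $0$. By (16), the value at a point $x$ is $F_x=x+O(\|x\|^2)$. Each initial matrix is $B_0=I+O(\|x_0\|)$.

Let $\chi$ be smooth, equal to $1$ near $0$, and supported in the ball of radius $1/2$. Put $a_x(y)=F_x-x$, adding $(B_0-I)(y-x)$ if $x$ is the first point of a run. Define

$$F(y)=y+\sum_x\chi\!\left(\frac{y-x}{\|x\|}\right)a_x(y).$$

The supports are disjoint. The term belonging to $x$ is $O(\|x\|^2)$, its first derivative is $O(\|x\|)$, and its second derivative is $O(1)$. Thus $F$ has a Lipschitz Jacobian, $F(0)=0$ and $J(0)=I$. It reproduces all the runs, with $B_0=J(x_0)$. Property (iii) gives both upper limits.

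For $n>2$ and a matrix $A$ supported on the first two coordinates, the leading $2\times2$ block of $(A+E)^{-1}$ is $(A_{11}+\tilde E)^{-1}$. Here $\tilde E=E_{11}-E_{12}E_{22}^{-1}E_{21}$ again satisfies (7). Apply the planar construction to this stabilizer, and extend $F$ by the identity in the other coordinates. The iterates stay in the plane. The matrices stay block upper triangular, with the planar matrices and the identity as diagonal blocks. □

### 4.3 Inverse-square and heavier weights

For $\alpha\ge2$, convergence itself fails, and no specially constructed map is needed. The mechanism is the classical instability of interpolation. These weights are large enough to hide it from the stabilizer.

**Theorem 8.** *Let $n,p\ge2$, let $\omega_i=\|s_i\|^{-\alpha}$ with $\alpha\ge2$, and let the stabilizer be minimal. Suppose that $F$ is $C^2$ near $x^*$. For a unit vector $u$, let $\kappa$ be the norm of the component orthogonal to $u$ of*

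$$q=\tfrac12J(x^*)^{-1}F''(x^*)[u,u].$$

*Assume that some $u$ gives $\kappa^2>\bar\tau$ if $\alpha=2$, or $\kappa>0$ if $\alpha>2$. Then every neighborhood of $(x^*,J(x^*))$ contains initial data for which $B_2$ is singular, and initial data for which $x_3$ is defined and arbitrarily large.*

*If also $\|F(x)\|\asymp\|x\|^2$ for large $x$, the latter runs can be chosen so that they tend to infinity unless they stop at a singular matrix.*

*Proof.* Let $t_0=\varepsilon$, $t_1=\varepsilon^2$ and $t_2=0$. Using the local inverse of $F$, put

$$\gamma(t)=F^{-1}(\varepsilon^3q+tu),\qquad x_i=\gamma(t_i),\qquad F_i=F(x_i).$$

As $\varepsilon\to0$, the divided differences satisfy $\gamma[t_i,t_j]\to u$ and $\gamma[t_0,t_1,t_2]\to-q$. We look for a matrix $B_0$ that generates these points.

The first update is $B_1=B_0+F_1c^T$, where $c=g_0^2Ma/\|\sigma_0\|$ and $a=\sigma_0/\|\sigma_0\|$. The vector $c$ depends only on $x_0$ and $x_1$. From $g_0^2Ma=a-MEa$ and $1/g_0=O(\varepsilon)$ we obtain $\|c\|=O(1/\varepsilon)$ and $c^T\sigma_0=1+O(\varepsilon^2)$.

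Let $\Pi=\operatorname{span}(u,q)$. Define $B_1$ to be the identity on $\Pi^\perp$, and set

$$B_1\sigma_0=(c^T\sigma_0)F_1-F_0,\qquad B_1\sigma_1=-F_1,\qquad B_0=B_1-F_1c^T.$$

Then $B_1\gamma[t_0,t_1]=u+O(\varepsilon^3)$ and $B_1\gamma[t_1,t_2]=u+\varepsilon q$. Subtraction gives $B_1\gamma[t_0,t_1,t_2]=-q+O(\varepsilon^2)$. Hence $B_1\to I$ and $B_0\to I$. Since $B_0\sigma_0=-F_0$, the method generates $x_1$ and $x_2$.

In the second update, the vectors $\omega_is_i$ have lengths asymptotic to $t_i^{1-\alpha}$, and the sine of their angle is asymptotic to $\kappa\varepsilon$. The smaller eigenvalue of their Gram matrix is at least its determinant divided by its trace, which is

$$(1+o(1))\,\kappa^2\varepsilon^{4-2\alpha}>\bar\tau.$$

By minimality, the range of $E$ is a complement of $V=\operatorname{span}(s_0,s_1)$. The minimum of (5) is therefore zero, so $B_2s_i=y_i=-t_iu$ for $i=0,1$. Thus $B_2$ is singular.

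Now fix $\varepsilon$, replace $x_2$ by $F^{-1}((\varepsilon^3+\zeta)q)$ with small $\zeta\ne0$, and define $B_1,B_0$ by the same formulas. These matrices depend continuously on $\zeta$, and the eigenvalue inequality persists. We get $B_2s_i=\zeta q-t_iu$.

Both $B_1$ and $B_2$ map $V$ onto $\Pi$, and $B_2-B_1$ has range in $\Pi$. Hence $B_2$ is invertible, and

$$\sigma_2=-\frac{\varepsilon^3+\zeta}{\zeta(t_0-t_1)}\,(t_0s_1-t_1s_0).$$

So $\|x_3\|\to\infty$ as $\zeta\to0$, while $B_2$ stays bounded by (14).

Finally, assume quadratic growth and take $x_3$ large. Suppose that $k\ge2$, that $\|B_k\|\le\|B_2\|+1$, and that $\|x_{k+1}\|$ is at least twice all earlier norms. Then (14) gives $\|B_{k+1}-B_k\|=O(1/\|x_{k+1}\|)$. The next step, if defined, has length at least $\|F(x_{k+1})\|/\|B_{k+1}\|\ge3\|x_{k+1}\|$. The norms keep doubling and the changes of the matrices sum to less than $1$, so the induction continues. □

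For example, take $F(z)=z^2-1$ on $\mathbb C=\mathbb R^2$, with $x^*=1$ and $u=i$. Then $\kappa=1/2$, so the theorem applies whenever $\bar\tau<1/4$. The tolerance used by BCT is about $6\cdot10^{-6}$. Replacing $1$ by a small positive constant handles any $\bar\tau$.

**Corollary 9.** *Let $n,p\ge2$.*

*(a) With the eigenvalue floor and weights $t^{-\alpha}$, $\alpha\ge0$, GSM is locally q-superlinearly convergent if and only if $1\le\alpha<2$.*

*(b) With any spectral stabilizer and weights $h(t)/t^2$, where $h$ is nondecreasing and $h(t)\ge t^{1/10}$ near $0$, it is locally q-superlinearly convergent if and only if (2) holds.*

*Proof.* Part (a) follows from Theorem 4(a) with $h(t)=t^{2-\alpha}$, and from Theorems 5 and 8. Part (b) follows from Theorem 4(b) with $\nu=9/10$, and from Theorem 7. □

## 5 Conclusion and perspectives

The linear rate proved by BCT cannot be improved under their hypotheses. With a spectral stabilizer and an absolute tolerance, power weights with $1\le\alpha<2$ give superlinear convergence, with no assumption of linear independence on the steps. The inverse-square weights miss the admissible range by a factor of roughly $\sqrt{\log\log(1/t)}$. Lowering the exponent, or using a relative eigenvalue floor, restores the guarantee.

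The initial data in Theorems 7 and 8 are special, so these theorems do not contradict the good numerical behavior reported by BCT.

Three questions remain. The map in Theorem 7 is only shown to have a Lipschitz Jacobian, and the threshold for smoother maps may differ from (2). We have not decided whether convergence itself can fail when $h(t)\to0$ and the integral diverges. Finally, Theorem 4 does not cover the diagonal perturbations produced by modified Cholesky factorizations.

## 6 Appendix

### 6.1 Proof of Lemma 2

Subtracting $X$ from (6) and multiplying by $A+E$ gives (10). Let $Z$ have columns $\omega_is_i$, and put $D=B_k-X$ and $D_+=B_{k+1}-X$. Then $A=ZZ^T$ and

$$D_+=DEM+WZ^TM.$$

Since $\|M^{1/2}Z\|_2\le1$ and $\|M\|_2\le1/\tau$, multiplication by $Z$ gives (11).

For a spectral stabilizer, take an orthonormal basis of vectors $v$ with $Av=\lambda v$ and $Ev=\mu v$. If $\lambda=0$, then $D_+v=Dv$. Otherwise $D_+v$ is a convex combination of $Dv$ and $WZ^Tv/\lambda$, so

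$$\|D_+v\|^2\le\frac{\mu}{\lambda+\mu}\|Dv\|^2+\frac1{\lambda+\mu}\left\|W\frac{Z^Tv}{\sqrt\lambda}\right\|^2.$$

The vectors $Z^Tv/\sqrt\lambda$ are orthonormal. Summation gives

$$\|D_+\|^2+\operatorname{tr}(DAMD^T)\le\|D\|^2+\|W\|^2/\tau.$$

With $z=\omega_k\sigma_k$ we have $A\succeq zz^T$, and hence

$$AM\succeq I-\bar\tau(A+\bar\tau I)^{-1}\succeq I-\bar\tau(zz^T+\bar\tau I)^{-1}=\frac{zz^T}{g_k^2+\bar\tau}.$$

This proves (12). □

### 6.2 Proof of Lemma 3

If the lemma fails, there is a sequence of runs and indices $m$ along which $\varepsilon=d_m\to0$ and $d_j=\varepsilon^{1+o(1)}$ for $m\le j\le m+\ell$. For $X=I$, inequality (8) gives $\|W\|=O(1)$. By (3) and (11), for indices in this range,

$$D_j\sigma_j=-x_{j+1}+O(\varepsilon^2),\qquad D_j\sigma_i=O(\varepsilon^{1+\nu})\quad\text{if }\max(m,j-p)\le i<j. \tag{17}$$

Fix $k$ with $m+p\le k<m+\ell$, and let $v=\sum_{i\in I_k}\lambda_i\sigma_i$ with $\|\lambda\|=1$. Applying $D_j$ for $j\in I_k$ gives

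$$|\lambda_j|\,d_{j+1}=O\Big(\|v\|+\varepsilon^{1+\nu}+\varepsilon\sum_{i>j}|\lambda_i|\Big).$$

Backward induction on $j$ yields $1\le\varepsilon^{-1+o(1)}(\|v\|+\varepsilon^{1+\nu})$. Thus $\|v\|\ge\varepsilon^{1+o(1)}$, uniformly in $\lambda$. The $s_i$ are partial sums of the $\sigma_i$, so the matrix $S$ with columns $s_i$ satisfies $\|S\lambda\|\ge\varepsilon^{1+o(1)}\|\lambda\|$. If $p>n$, this is already a contradiction.

Otherwise, let $P$ have rows $\omega_i^2s_i^TM$. Since $\|SP\|_2=\|AM\|_2\le1$, we have $\|P\|\le\varepsilon^{-1+o(1)}$. By (17), each vector $y_i-B_ks_i$ equals $x_{k+1}+O(\varepsilon^{1+\nu})$. Let $c_k^T$ be the sum of the rows of $P$. Then

$$B_{k+1}=B_k+x_{k+1}c_k^T+O(\varepsilon^{\nu+o(1)}).$$

Multiplying by $\sigma_k$ and using (17) gives $c_k^T\sigma_k=1+O(\varepsilon^{\nu+o(1)})$.

Now apply (3)–(4) to the identity map, starting from $(x_{m+p},B_{m+p})$. Mark its quantities with tildes, and use the vectors $c_k/(c_k^T\tilde\sigma_k)$ in (4). Induction over $2n$ steps shows that this iteration is well defined, with nonsingular matrices, and that

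$$\tilde x_k-x_k=O(\varepsilon^{1+\nu+o(1)}),\qquad\tilde B_k-B_k=O(\varepsilon^{\nu+o(1)}).$$

By Lemma 1, $\tilde x_k=0$ for some $k\le m+\ell$. This contradicts $d_k=\varepsilon^{1+o(1)}$. □

### 6.3 Proof of Lemma 6

The run will follow a parabola until the matrix has acquired a large error across it. One step then exposes this error, and a few more make the history ready again.

After an orthogonal change of coordinates and a left multiplication, we may take $J=I$ and $v=e_1$. The bounds (7) are preserved. Number the points so that $z=x_0$, with negative indices for earlier points.

We choose parameters in the order $\kappa,\varepsilon,\eta$. Each of $\varepsilon,\eta$ is small in terms of the history and the preceding parameters. Constants in $O(\cdot)$ and $\asymp$ depend only on $p,\tau,\bar\tau,h$. The symbol $o(1)$ refers to $\varepsilon\to0$ and is uniform in $k$.

**Step 1. The parabola.** Put

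$$t_0=\varepsilon,\qquad t_1=\varepsilon^2,\qquad t_{k+2}=t_{k+1}t_k,$$

so that $t_k^2\le t_{k+1}\le t_k^{3/2}$. After a translation, we prescribe the points $x_k=t_ke_1+\kappa t_k^2e_2$ for $k\ge0$. Let $u_k=e_1+\kappa(t_k+t_{k+1})e_2$. In update $k$,

$$s_i=-(t_i-t_{k+1})\big(u_k+\kappa(t_i-t_k)e_2\big)\qquad(0\le i\le k). \tag{18}$$

Points with $i<0$ occur in fewer than $p$ updates. For them, $\omega_i$ and $s_i$ stay bounded as $\varepsilon\to0$, and $e_2^Ts_i=o(1)$ because the history is ready.

Let $I_k'$ consist of the population indices with $0\le i<k$, and put

$$H_{k,i}=\omega_i^2t_i^2(t_i-t_{k+1})(t_i-t_k)\asymp h(\|s_i\|)^2,\qquad H_k=\sum_{i\in I_k'}H_{k,i}=O(1).$$

For $k\ge1$ we have $k-1\in I_k'$ and $\|s_{k-1}\|\ge t_k\ge\varepsilon^{2^k}$. Hence $\sum_kH_k=\infty$, by (W) and (9). Let $N$ be the least index with $\sum_{k<N}H_k\ge\kappa^{-2}$. This sum is $\asymp\kappa^{-2}$, and $N>p+2$ for small $\kappa$.

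We claim that

$$u_k^TMu_k=O(t_k^{9/5}),\qquad Mu_k=O(t_k^{17/15}),\qquad m_k:=e_2^TMe_2\asymp1. \tag{19}$$

The first bound follows from $A\succeq\omega_k^2s_ks_k^T$ and $\omega_k\ge\|s_k\|^{-19/10}$.

For the second, observe that

$$\sum_{i\in I_k'}\omega_i^2t_i^3=O(t_k^{-2/3}). \tag{20}$$

Thus (18) gives $(A+E)e_1=Gu_k+O(t_k^{-2/3})$, with a scalar $G$ satisfying $1/G=O(t_k^{9/5})$. Multiply by $M/G$.

For the third, let $w=e_2-\kappa(t_k+t_{k+1})e_1$, which is orthogonal to $u_k$. Then $w^TAw\le\kappa^2H_k+o(1)$. The Cauchy–Schwarz inequality gives $1\le m_k\,w^T(A+E)w$, and also $m_k\le1/\tau$. This proves (19).

**Step 2. One update.** Write the values as $F_j=t_jf_j$. Choose $F_0$ by (15) to produce $x_1$. Then $B_0=B+o(1)$ and $f_0=e_1+o(1)$.

Let $k<N$. Suppose that $B_j\sigma_j=-F_j$ for $0\le j\le k$, and that $\|f_j\|\le2$ for $0\le j\le k+1$. Define

$$\hat B_k=B_k-\frac{F_{k+1}e_1^T}{t_k-t_{k+1}},\qquad\Delta_k=B_{k+1}-\hat B_k,\qquad\mu_{k,i}=\frac{\hat B_ks_i-y_i}{t_i^2}.$$

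Then $\hat B_k-B_k=O(t_k^{1/2})$ and $\mu_{k,k}=0$. We prove by induction that

$$\mu_{k,i}=f_{i+2}+O(\kappa^2)\quad(i\in I_k'),\qquad\Delta_ku_k=O(t_k^{11/10}), \tag{21}$$

$$B_{k+1}-B_k=\kappa m_k\sum_{i\in I_k'}H_{k,i}\,\mu_{k,i}\,e_2^T+R_k,\qquad\sum_{j\le k}\|R_j\|=o(1). \tag{22}$$

Assume that $\|\mu_{j,i}\|\le3$ for $j\le k$ and $i\in I_j'$; this is vacuous for $k=0$. Apply (10) with $X=\hat B_k$, and split each $s_i$, $i\in I_k'$, as in (18). By (19) and (20), the contributions to $\Delta_k$ are as follows.

- The term containing $E$ is $O(t_k^{1/2})$.
- The components along $u_k$ contribute $O(t_k^{7/15})$.
- The components along $e_2$ give the main term of (22), up to $O(t_k)$, since $Me_1=O(t_k)$.
- Points with $i<0$ contribute $o(1)$, in fewer than $p$ updates.

This proves (22). When applied to $u_k$, the first three contributions are $O(t_k^{17/15})$. The fourth obeys the same bound with a constant depending on the history and $\kappa$. For small $\varepsilon$, this gives the second part of (21).

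Because $\hat B_{k+1}\sigma_{k+1}=F_{k+2}-F_{k+1}$, we have, with the $s_i$ of update $k$,

$$t_i^2(\mu_{k+1,i}-\mu_{k,i})=(\hat B_{k+1}-\hat B_k)s_i=\Delta_ks_i+\frac{t_k(t_i-t_{k+1})}{1-t_k}f_{k+2}.$$

For $i=k$ this gives $\mu_{k+1,k}=f_{k+2}+o(1)$. For $0\le i<k$, the change in $\mu$ is $O(\kappa\|\Delta_k\|)+o(1)=O(\kappa^2)$. A point stays in the population for at most $p$ updates. The first part of (21) therefore holds at $k+1$, with a constant independent of $k$, and the bound $3$ persists for small $\kappa$. This closes the induction.

By (22), we also have $\|B_{k+1}\|=O(1/\kappa)$.

**Step 3. Choice of the values.** For $k+1<N$, the requirement $B_{k+1}\sigma_{k+1}=-F_{k+1}$ reads

$$f_{k+1}=(1-t_k)B_{k+1}u_{k+1}.$$

The right side is affine in $f_{k+1}$. By (21) and $u_{k+1}-u_k=O(\kappa t_k)$, on the ball $\|f_{k+1}\|\le2$ it equals

$$\frac{t_kf_k-t_{k+1}f_{k+1}}{t_k-t_{k+1}}+O(t_k).$$

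If $f_k=e_1+o(1)$, this map sends the ball into itself and has a fixed point. That point satisfies

$$f_{k+1}=f_k+O(t_k). \tag{23}$$

As $\sum_k t_k=O(\varepsilon)$, we obtain inductively $f_k=e_1+o(1)$ for all $k<N$.

Whatever vector $f_N$ of norm at most $2$ is chosen, all $\mu_{k,i}$ in (22) are now $e_1+O(\kappa^2)$, except possibly $\mu_{N-1,N-2}$. Therefore, for $k\le N$,

$$B_k=B+\big(b_ke_1+O(\kappa)\big)e_2^T+o(1),\qquad b_k=\kappa\sum_{j<k}m_jH_j,\qquad b_N\asymp1/\kappa. \tag{24}$$

Since $Be_1=e_1$ and $\|B-I\|\le1/4$, the determinants lie in $[1/2,2]$. The method does generate $x_1,\dots,x_N$.

**Step 4. Exposing the error.** Put $t=t_{N-1}$ and $z_1=x_N-\eta e_2$. Define $L_1(x)=J_1(x-z_1)$ by

$$J_1u_{N-1}=B_{N-1}u_{N-1},\qquad J_1e_2=e_2.$$

Then $J_1=I+o(1)$ and $F_{N-1}-L_1(x_{N-1})=-\eta e_2$. For $0\le k\le N-2$, relation (23) gives $J_1e_1=f_k+O(t_k)$, and we have $t_N\le t_k^2$. Hence

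$$F_k-L_1(x_k)=O(t_k^2)\qquad(0\le k<N). \tag{25}$$

We now leave the parabola. Assign $F_N=L_1(x_N)=\eta e_2$. By (24), the step $\sigma_N=-\eta B_N^{-1}e_2$ has length $\asymp\eta/\kappa$ and makes an angle $\asymp\kappa$ with $e_1$. Assign also $F_{N+1}=L_1(x_{N+1})$.

In update $N$, the differences $s_N$ and $s_{N-1}$ give $\|M\|=O(\kappa^{-2}t^{9/5})$. With $X=J_1$ and $\eta$ small, the bracket in (10) is $O(\kappa^{-1}+t^{-2/3})$. For small $\varepsilon$ it follows that $\|B_{N+1}-J_1\|\le\kappa t$, and therefore $x_{N+2}-z_1=O(t\eta)$.

Let $L_2$ be the affine map with values $F_N,F_{N+1},0$ at $x_N,x_{N+1},x_{N+2}$, and let $J_2$ be its Jacobian. The distance of $x_{N+2}$ from the line through the other two points is $\asymp\eta$. Hence $J_2-J_1=O(t)$.

Let $B'$ be the matrix produced by the value $0$ at $x_{N+2}$. In this update, $s_N$ and $s_{N+1}$ are nearly orthogonal, so $\|M\|=O((\eta/\kappa)^{9/5})$. With $X=J_2$, their terms in (10) vanish, and the rest of the bracket stays bounded as $\eta\to0$. Thus $\|B'-J_2\|/\eta\to0$.

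Consequently the map $B'(x-x_{N+2})$ fits the history:

- at the points of the parabola by (25), for a suitable $C_0\ge2$ independent of the history and $\kappa$;
- at $x_N$ and $x_{N+1}$, for small $\eta$;
- at the earlier points, because (16) is strict and the affine map has changed by $o(1)$.

**Step 5. Realignment.** Let $v'=\sigma_{N+1}/\|\sigma_{N+1}\|$. We add $p-2$ steps along $v'$, keeping the equality $Bv'=Jv'$ for the current history and its fitting map. It holds initially, since $B=J=B'$.

At the current last point $x_j$, use (15) to produce a step $\lambda v'$. Let $B''$ be the matrix produced by the value $0$ at $x_{j+1}$. In (6), the term $i=j$ vanishes, and the other terms multiplying $M$ stay bounded as $\lambda\to0$. The vector $(A+E)v'-g_j^2v'$ also stays bounded. Hence $\|Mv'\|$ and $\|(B''-B_j)v'\|$ are at most a constant times $\lambda^{9/5}$, the constant being independent of $\lambda$.

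Move the root of the fitting map to $x_{j+1}$, and redefine $Jv'=B''v'$, leaving $J$ unchanged on the orthogonal complement of $v'$. The error of the new map at $x_j$ is at most a constant times $\lambda^{14/5}$, and the change of the map tends to zero with $\lambda$. For small $\lambda$, it still fits.

The points $x_N$ and $x_{N+1}$ belong to the population in all these updates. Apply (11) with $X=J$, where $\|W\|=O(1)$ by (16). The two differences are nearly orthogonal, so

$$\|B''-J\|=O\big((\eta/\kappa)^{9/10}\big).$$

Thus all matrices are invertible, and the history ending at $z'=x_{N+p}$ is ready.

It remains to check the three properties. The total change of $(J,z)$ is $o(1)$. For a one-point history, $f_0=e_1+O(\varepsilon)$ gives $J'=I+O(\varepsilon)$, while $\|z-z'\|\asymp\varepsilon$. This proves (i).

The distances to $z'$ are, up to constant factors, $t_0,\dots,t_{N-1}$, then $\eta$ and $\eta/\kappa$, and then the successive values of $\lambda$. Taking each $\lambda$ sufficiently small gives (ii). These distances and (24) give (iii). □
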